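\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}_{k,\theta}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\dotprod}[1]{\langle #1 \rangle}

\title{A Short Proof of the ERM Bound for\\ Sparse Low-Threshold Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization (ERM) of the hinge loss over non-negative
linear classifiers with $\ell_1$-norm at most $k$ and threshold $r-\frac12$.
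\citet{Sabato15} showed that its sample complexity scales with $rk$. We give a
short proof of this theorem, which uses no online learning, covering numbers
or chaining. It bounds the excess loss by
$O\bigl(\sqrt{rk\ln(d/\delta)/m}+k\ln(d/\delta)/m\bigr)$, removing a factor of
$\ln^{3/2}m$ from the known rate. The second term matters only for samples so
small that the zero vector already meets the bound. We show that this term,
which is missing from the original statement, is necessary.
\end{abstract}

\noindent\textbf{Keywords:} empirical risk minimization, Winnow, hinge loss,
Rademacher complexity, contraction

\section{Introduction}

This paper concerns classifiers $x\mapsto\operatorname{sign}(\dotprod{w,x}-\theta)$
on $[0,1]^d$, where the threshold $\theta=r-\frac12$ is given and the weights
are chosen from
\[
\cH=\{w\in\reals_+^d \mid \|w\|_1\le k\}.
\]
Monotone disjunctions of $k$ variables (with $r=1$) and $r$-of-$k$ formulas are
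examples. General bounds for $\ell_1$-bounded predictors give a sample
complexity proportional to $k^2$. On separable binary data, however, the Winnow
algorithm of \citet{Littlestone88} makes only $O(rk\log d)$ mistakes.

\citet{Sabato15} showed that plain ERM with the hinge loss also benefits from a
low threshold, for arbitrary distributions. Their main result (Theorem 6)
states that for $k\ge r\ge0$ and a sample of size $m\ge k$, with probability
$1-\delta$ the excess loss of an empirical risk minimizer is $O(B)$, where
\begin{equation}\label{eq:B}
B=\sqrt{\frac{rk\,\bigl(\ln(d)\ln^3(3m)+\ln(1/\delta)\bigr)}{m}}
  +\frac{r\ln(1/\delta)}{m}.
\end{equation}
Uniform convergence of the loss over $\cH$ is too slow to give this
(their Theorem 21). Their proof instead conditions on the label. For negative
labels, it confines the minimizer to a distribution-dependent subclass, bounds
the Rademacher complexity of that subclass, and applies Talagrand's
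concentration inequality. For positive labels, it turns a regret bound for
Exponentiated Gradient into a cover, and applies Dudley's entropy integral. A
last stage accounts for the random proportions of the two labels.

We replace these steps with two observations. First, up to a term that does not
depend on $w$, the loss is a linear function of $w$ minus a truncation
$\min\{\dotprod{w,x},c\}$ with $c\le r$. The linear function is controlled by
$d$ sample means. Second, the truncation is an $O(r)$-Lipschitz function of
\[
\bigl(1-\dotprod{w,x}/k\bigr)^n,\qquad n=\lceil k/(2r)\rceil,
\]
and multiplying out this power gives a convex combination of $(d+1)^n$ fixed
functions with values in $[0,1]$. The Rademacher complexity of the truncations
is therefore $O(r\sqrt{n\ln(d+1)/m})$, which is the required rate.

Our contributions are the following.
\begin{itemize}
\item We prove that for every sample size, the excess loss of ERM is
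$O\bigl(\sqrt{rk\ln(d/\delta)/m}+k\ln(d/\delta)/m\bigr)$. The proof consists of
two short lemmas, and relies only on textbook inequalities that the original
proof also uses. See Theorem~\ref{thm:main} in Section~\ref{sec:upper}.

\item We deduce the bound $O(B)$, without the factor $\ln^3(3m)$, whenever
$rm\ge k\ln(d/\delta)$. This includes every case in which $B$ is below $r$, the
guarantee that the zero vector provides without any data. See
Corollary~\ref{cor:main} in Section~\ref{sec:upper}.

\item We show that for smaller samples the bound $O(B)$ can fail, even when
$m\ge k$, so the original statement needs a correction in that range. For
$r>0$ and $\delta\le1/8$, we also show that Theorem~\ref{thm:main} gives $O(B)$
on every set of parameters on which $O(B)$ is true. See
Theorem~\ref{thm:lower} and Corollary~\ref{cor:full} in
Section~\ref{sec:lower}. The upper bound does not depend on that section.
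\end{itemize}

\subsection{Related Prior Work}

The proof of \citet{Sabato15} is the only earlier proof of the ERM bound that
we know of. Our treatment of the linear part keeps two of its ideas: a
predictor with a small loss has a small mean on the negative examples (their
Lemma 10), and this mean can be estimated one coordinate at a time (their
Lemma 11). Our last step, which bounds the excess loss by a fraction of itself
plus a remainder, is standard in localized analyses
\citep[e.g.,][]{Bartlett05}.

Analyzing a convex combination through independent draws of its components goes
back to Maurey \citep[see][]{Pisier81}, and underlies the margin bounds of
\citet{Schapire98}. \citet{Larsen25} sharpen those bounds by a Rademacher
analysis of the discretization error. Closest to our argument is the work of
\citet{Germain06}. They use the fact that a power of a convex combination is a
convex combination of products, and obtain PAC-Bayes bounds for losses given by
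a power series. The step we add is to compare the non-smooth truncation with a
single power through the contraction inequality, with the degree chosen
according to the threshold. This comparison has no approximation error, which
is why no logarithm of $m$ appears.

\section{Notations and Definitions}

Fix $k>0$, $r\in[0,k]$, integers $d,m\ge1$, and $\delta\in(0,1)$, and let
$\theta=r-\frac12$. In statements involving $O(\cdot)$ or $B$ we assume
$d/\delta\ge2$, which excludes only the case $d=1$, $\delta>\frac12$. We write
$[t]_+=\max\{t,0\}$, $x[j]$ for the $j$th coordinate of $x$, and $\one[\cdot]$
for an indicator. The loss of $w$ on an example
$(x,y)\in[0,1]^d\times\{\pm1\}$ is
\[
\ell(x,y,w)=\Bigl[\tfrac12-y(\dotprod{w,x}-\theta)\Bigr]_+ .
\]

Let $D$ be any distribution over examples $(X,Y)$, and let
$S=((x_1,y_1),\ldots,(x_m,y_m))\sim D^m$. Averages over $S$ are denoted by
$\hat\E$. Put $\ell(w)=\E[\ell(X,Y,w)]$ and $\hat\ell(w)=\hat\E[\ell(X,Y,w)]$.
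Both are continuous on the compact set $\cH$, and we let $w^*$ and $\hat w$ be
arbitrary minimizers of $\ell$ and $\hat\ell$ on it. The \emph{excess loss} of
$w$ is $\Delta(w)=\ell(w)-\ell(w^*)$. The loss is a $1$-Lipschitz function of
$\dotprod{w,x}\in[0,k]$, so $0\le\Delta(w)\le k$ on $\cH$.

\subsection{Rademacher Complexity}

For a bounded class $F$ of real functions of an example, let
\[
\rad(F,S)=\frac1m\,\E_\epsilon\Bigl[\sup_{f\in F}\sum_{i=1}^m\epsilon_i f(x_i,y_i)\Bigr],
\]
where $\epsilon_1,\ldots,\epsilon_m$ are independent uniform signs. We need
three standard properties.

\begin{proposition}\label{prop:rad}
\leavevmode
\begin{enumerate}
\item[(a)] If $F$ lies in the convex hull of at most $N$ functions with values
in $[0,1]$, then $\rad(F,S)\le\sqrt{2\ln(N)/m}$.
\item[(b)] Let $G=\{g_w\}$ and $F=\{f_w\}$ have the same index set, and let
$\lambda\ge0$. If $|g_w-g_{w'}|\le\lambda|f_w-f_{w'}|$ pointwise for all $w,w'$,
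then $\rad(G,S)\le\lambda\,\rad(F,S)$.
\item[(c)] If the functions in $G$ take values in $[0,r]$ and $\eta\in(0,1)$,
then with probability at least $1-\eta$,
\[
\sup_{g\in G}\bigl|\hat\E[g]-\E[g]\bigr|
\le2\,\E_S[\rad(G,S)]+r\sqrt{\frac{\ln(2/\eta)}{2m}}.
\]
\end{enumerate}
\end{proposition}

Part (a) is the finite class lemma of \citet[Lemma 5.2]{Massart00}, since a
linear function on a polytope is maximized at a vertex. Part (b) is the
contraction inequality \citep{Ledoux91}, in the form given by \citet{Meir03}.
Part (c) is Theorem 3.3 of \citet{Mohri18}, applied to the functions $g/r$ and
to the functions $1-g/r$.

\subsection{Probability Tools}

The variance of a random variable in $[0,1]$ is at most its mean. Bernstein's
inequality \citep[see][Section 2.8]{Boucheron13} thus gives the following.

\begin{proposition}\label{prop:bernstein}
Let $\hat\nu$ be the average of $m$ i.i.d.\ random variables in $[0,1]$ with
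mean $\nu$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
|\hat\nu-\nu|\le\sqrt{2\nu t/m}+t/m.
\]
\end{proposition}

\section{ERM Upper Bound}\label{sec:upper}

All of our bounds are expressed through the quantity
\[
a=\frac{k\ln(4d/\delta)}{m}.
\]

\begin{theorem}\label{thm:main}
For every distribution $D$, with probability at least $1-\delta$ over
$S\sim D^m$, every empirical risk minimizer $\hat w$ satisfies
\begin{equation}\label{eq:main}
\ell(\hat w)-\ell(w^*)\le44\sqrt{ra}+8\min\{a,k\}.
\end{equation}
\end{theorem}

The proof starts by splitting the loss. Let $c_{+1}=r$ and $c_{-1}=[r-1]_+$,
and define
\[
g_w(x,y)=\min\{\dotprod{w,x},\,c_y\}\in[0,r].
\]
With $t=\dotprod{w,x}\ge0$, the loss on a positive example is
$[r-t]_+=r-\min\{t,c_{+1}\}$, and the loss on a negative example is
$[1-r+t]_+=[1-r]_++t-\min\{t,c_{-1}\}$. In both cases,
\begin{equation}\label{eq:split}
\ell(x,y,w)-\ell(x,y,\zero)=\one[y=-1]\,\dotprod{w,x}-g_w(x,y).
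\end{equation}
Let $\mu=\E[\one[Y=-1]X]$ and $\hat\mu=\hat\E[\one[Y=-1]X]$. Taking
expectations in \eqref{eq:split} and using $\ell(\zero)\ge\ell(w^*)$, we get
for all $w\in\cH$
\begin{equation}\label{eq:mean}
\dotprod{w,\mu}=\ell(w)-\ell(\zero)+\E[g_w]\le\Delta(w)+r.
\end{equation}
Section~\ref{sec:trunc} handles the truncated part $g_w$,
Section~\ref{sec:linear} handles the linear part, and
Section~\ref{sec:combine} adds the two bounds.

\subsection{Convergence of the Truncated Part}\label{sec:trunc}

The truncated part converges at the required rate uniformly over the whole
class.

\begin{lemma}\label{lem:trunc}
With probability at least $1-\delta/2$, for all $w\in\cH$,
\[
\bigl|\hat\E[g_w]-\E[g_w]\bigr|\le9\sqrt{ra}.
\]
\end{lemma}

\begin{proof}
If $r=0$ then $g_w=0$, so assume $r>0$. Set
\[
n=\lceil k/(2r)\rceil,\qquad \psi(t)=(1-t/k)^n,\qquad
f_w(x,y)=\psi(\dotprod{w,x}),
\]
and let $G=\{g_w\mid w\in\cH\}$ and $F=\{f_w\mid w\in\cH\}$.

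The function $\psi$ is decreasing on $[0,k]$. For $t\in[0,r]$, Bernoulli's
inequality and $n-1\le k/(2r)$ give
\[
-\psi'(t)=\frac nk\Bigl(1-\frac tk\Bigr)^{n-1}
\ge\frac nk\Bigl(1-\frac{(n-1)r}{k}\Bigr)\ge\frac n{2k}.
\]
The slope of $t\mapsto\min\{t,c_y\}$ is $1$ below $c_y\le r$ and $0$ above it,
so on $[0,k]$ it lies between $0$ and $-\frac{2k}{n}\psi'(t)$. Integrating
between $\dotprod{w,x}$ and $\dotprod{w',x}$ yields, pointwise,
\[
|g_w-g_{w'}|\le\frac{2k}{n}\,|f_w-f_{w'}|.
\]

Next, put $p_j=w[j]/k$ for $1\le j\le d$, $p_0=1-\|w\|_1/k$, and $x[0]=0$.
Then $(p_0,\ldots,p_d)$ is a probability vector, and
\[
f_w(x,y)=\Bigl(\sum_{j=0}^d p_j(1-x[j])\Bigr)^n
=\sum_{j_1,\ldots,j_n=0}^d p_{j_1}\cdots p_{j_n}\prod_{s=1}^n(1-x[j_s]).
\]
Hence $F$ lies in the convex hull of the $(d+1)^n$ products
$\prod_s(1-x[j_s])$, which take values in $[0,1]$ and do not depend on $w$. By
parts (b) and (a) of Proposition~\ref{prop:rad}, and since $n\ge k/(2r)$, every
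sample $S$ satisfies
\[
\rad(G,S)\le\frac{2k}{n}\,\rad(F,S)
\le\frac{2k}{n}\sqrt{\frac{2n\ln(d+1)}{m}}
\le4\sqrt{\frac{rk\ln(d+1)}{m}}\le4\sqrt{ra}.
\]
Now apply part (c) with $\eta=\delta/2$. Its last term is at most $\sqrt{ra}$
because $r\le k$.
\end{proof}

\subsection{Convergence of the Linear Part}\label{sec:linear}

For the linear part, the deviation is bounded in terms of the mean.

\begin{lemma}\label{lem:linear}
With probability at least $1-\delta/2$, for all $w\in\cH$,
\[
|\dotprod{w,\hat\mu-\mu}|\le\sqrt{2a\dotprod{w,\mu}}+a.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:bernstein} to each coordinate with
$t=\ln(4d/\delta)$. By the union bound, with probability at least $1-\delta/2$,
\[
|\hat\mu[j]-\mu[j]|\le\sqrt{2a\mu[j]/k}+a/k\qquad\text{for }j=1,\ldots,d.
\]
Multiply by $w[j]$ and sum over $j$. The claim follows from $\|w\|_1\le k$ and
the Cauchy--Schwarz bound
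$\sum_j w[j]\sqrt{\mu[j]}\le\sqrt{k\dotprod{w,\mu}}$.
\end{proof}

\subsection{Combining the Two Parts}\label{sec:combine}

By \eqref{eq:mean}, the mean in Lemma~\ref{lem:linear} can be large only when
the excess loss is large. This is enough to finish the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta(\hat w)\le k$, we may assume $a\le k$. Let
\[
\xi(w)=\bigl(\ell(w)-\ell(\zero)\bigr)-\bigl(\hat\ell(w)-\hat\ell(\zero)\bigr).
\]
With probability at least $1-\delta$, the conclusions of both lemmas hold. In
that case \eqref{eq:split} and \eqref{eq:mean} give, for all $w\in\cH$,
\[
|\xi(w)|\le9\sqrt{ra}+\sqrt{2a(\Delta(w)+r)}+a
\le\tfrac12\Delta(w)+11\sqrt{ra}+2a,
\]
where we used
$\sqrt{2a(\Delta+r)}\le\sqrt{2a\Delta}+\sqrt{2ra}\le\frac12\Delta+a+2\sqrt{ra}$.
As $\hat\ell(\hat w)\le\hat\ell(w^*)$ and $\Delta(w^*)=0$,
\[
\Delta(\hat w)\le\xi(\hat w)-\xi(w^*)\le\tfrac12\Delta(\hat w)+22\sqrt{ra}+4a.
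\]
Rearranging gives \eqref{eq:main}.
\end{proof}

We now compare the result with the bound $B$ of \eqref{eq:B}. When
$d/\delta\ge2$ we have $\ln(4d/\delta)\le3\ln(d/\delta)$. Since also
$\ln(3m)\ge1$,
\begin{equation}\label{eq:compare}
a\le\frac{3k\ln(d/\delta)}{m}
\qquad\text{and}\qquad
\sqrt{ra}\le\sqrt{\frac{3rk\ln(d/\delta)}{m}}\le\sqrt3\,B.
\end{equation}

\begin{corollary}\label{cor:main}
If $d/\delta\ge2$ and $rm\ge k\ln(d/\delta)$, then with probability at least
$1-\delta$, every empirical risk minimizer satisfies
\[
\ell(\hat w)-\ell(w^*)\le101\sqrt{\frac{rk\ln(d/\delta)}{m}}\le101\,B.
\]
\end{corollary}

\begin{proof}
Here $a\le3r$, so $a\le\sqrt{3ra}$. Combine \eqref{eq:main} with
\eqref{eq:compare}, and note that $44\sqrt3+24\le101$.
\end{proof}

Thus, for $0<\varepsilon\le r$, ERM reaches excess loss $\varepsilon$ with
$O(rk\ln(d/\delta)/\varepsilon^2)$ examples. In the remaining range
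$rm<k\ln(d/\delta)$ we have $B\ge r$, while \eqref{eq:split} gives
$\Delta(\zero)=\E[g_{w^*}]-\dotprod{w^*,\mu}\le r$. A learner that returns
$\zero$ in this range, and $\hat w$ otherwise, therefore meets the bound of the
corollary for every $m$.

\section{Lower Bound for Small Samples}\label{sec:lower}

The bound for negative labels in \citet[Theorem 16]{Sabato15} contains an
additive term of order $k\ln(dm/\delta)/m$, which is dropped when their
Theorem 6 is derived from it. With that term restored, their statement follows
for all $m$ from Theorem~\ref{thm:main} and \eqref{eq:compare}. The next
theorem shows that a term of this kind is needed, however ties between
minimizers are broken.

\begin{theorem}\label{thm:lower}
Let $0<r\le k$ and $\delta\le1/8$. For all $d,m\ge1$ there is a distribution
$D$ such that, with probability greater than $\delta$, every empirical risk
minimizer satisfies
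\[
\ell(\hat w)-\ell(w^*)\ge\frac{\min\{a,k\}}{20}-r.
\]
\end{theorem}

\begin{proof}
We use twice that $1-e^{-s}>\frac12\min\{s,1\}$ for $s>0$. Let
$p=1-(4\delta/d)^{1/m}$. Since $d/(4\delta)\ge2$, we have
$\ln(4d/\delta)\le5\ln(d/(4\delta))$, and therefore
\[
kp\ge\frac k2\min\Bigl\{\frac{\ln(d/(4\delta))}{m},\,1\Bigr\}
\ge\frac{\min\{a,k\}}{10}.
\]
Let $Y$ be a uniform sign, and let $V\in\{0,1\}^d$ be independent of $Y$, with
i.i.d.\ coordinates of mean $p$. Set $X=V$ if $Y=-1$, and $X=(r/k,\ldots,r/k)$
if $Y=+1$.

Among $m$ independent copies of $(V,Y)$, some label is positive with
probability at least $\frac12$. Independently, some coordinate $j$ is zero in
all the copies of $V$ with probability
$1-(1-4\delta/d)^d\ge1-e^{-4\delta}>2\delta$. So both events occur with
probability greater than $\delta$.

Suppose they do. The vector that puts weight $k$ on coordinate $j$ then has the
least possible loss on each example in the sample: $0$ on the positive ones and
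$[1-r]_+$ on the negative ones. Every empirical risk minimizer must do the
same. Its loss on a positive example is $r(1-\|\hat w\|_1/k)$, so
$\|\hat w\|_1=k$. All coordinates of $\mu$ equal $p/2$, and \eqref{eq:mean}
gives $\Delta(\hat w)\ge kp/2-r$.
\end{proof}

For example, take an integer $k$, and let $r=1$, $m=k$, $d=2^k$ and
$\delta=1/8$. Then $a\ge k/2$, so with probability greater than $\delta$ the
excess loss is at least $k/40-1$, whereas $B=O(\sqrt{k\ln^3(3k)})$. Hence the
condition $m\ge k$ alone does not ensure an excess loss of $O(B)$. Our last
statement shows that when $O(B)$ does hold, Theorem~\ref{thm:main} already
provides it.

\begin{corollary}\label{cor:full}
Fix $0<r\le k$, $d,m\ge1$, $\delta\le1/8$ and $C\ge0$. Suppose that for every
$D$, some ERM rule has excess loss at most $CB$ with probability at least
$1-\delta$. Then the right-hand side of \eqref{eq:main} is at most
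$(165+320\,C)B$.
\end{corollary}

\begin{proof}
Let $b=\min\{a,k\}$. Theorem~\ref{thm:lower} gives $b/20-r\le CB$. If $b>40r$,
this implies $b\le40\,CB$. Otherwise $b\le\sqrt{40ra}\le11B$ by
\eqref{eq:compare}. In both cases $8b\le(88+320\,C)B$, and
$44\sqrt{ra}\le77B$ by \eqref{eq:compare}.
\end{proof}

\end{document}
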